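\documentclass[11pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}

\title[Rooting from split probabilities]{A short proof that split probabilities identify the rooted species tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allman, Degnan and Rhodes showed that, under the multispecies coalescent with generic edge lengths, linear tests on the probabilities of gene tree splits determine the rooted topology of a species tree on five or more taxa, apart from one 6-taxon case which they left open. We give a short, self-contained proof. It compares how far from the center of the subtree spanned by three taxa two other taxa attach, and it needs no recursions or formulas for split probabilities. One further linear inequality settles the 6-taxon case.
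\end{abstract}

\maketitle

\section{Introduction}

Because of incomplete lineage sorting, the genes sampled from a set of species need not share one tree. The \emph{multispecies coalescent model} describes this variation by assigning to each species tree a distribution of gene trees. Many inference methods retain only a summary of that distribution, so it matters which features of the species tree a given summary determines.

For five or more taxa, the distribution of unrooted gene tree topologies determines the rooted species tree \cite{ADR11b}. That result reduces to 5-taxon subtrees, and has led to rooting methods \cite{TRW23} and to extensions for networks \cite{C26}. A coarser summary records only the probability of each split. This suffices to compute the expected internode distances of Liu and Yu \cite{LY11}, and hence the unrooted species tree \cite{Kre11,ADR16}. Finding the root is harder, since the reduction to subtrees is lost. Adding the probabilities of all splits that extend a split of five taxa gives an expected number of edges, and this depends on the other taxa as well.

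Allman, Degnan and Rhodes \cite[Theorem 5.10]{ADR17} nevertheless proved that, for generic edge lengths, linear equalities and inequalities in split probabilities identify the rooted topology, except possibly for the 6-taxon trees with three 2-clades. They construct invariants for clades, show that these generically detect most clades, and classify five ambiguities that remain. One of the five is resolved by a special 5-taxon invariant. Three more require separate inequalities, which rest on fourteen lemmas of recursions and inductive bounds \cite[Appendix C]{ADR17}. We know of no other proof.

\medskip

In this work we ask, at each node of the unrooted species tree, in which of the three directions the root lies. One linear form, defined by five taxa, answers the question at every node of every tree with at least seven taxa. A single inequality for this form, Theorem \ref{thm:delta}, replaces both the generic non-vanishing argument and the three inequalities of \cite{ADR17}. The other taxa enter its proof only through two counts that have the same expectation.

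Several ingredients come from earlier work. Conditioning on the process below a node and then exchanging lineages is the method of \cite{ADR11a,ADR13}. Our form is a sum of the clade-induced invariants of \cite{ADR17}, and both the idea of using the sign of an invariant and the special 5-taxon form are from that paper. What is new is the choice of the sum, the argument for its sign, and the inequality for the open 6-taxon case. No result of those papers is assumed.

Sections \ref{sec:notation} and \ref{sec:basic} fix notation and recall two standard properties of the model. Section \ref{sec:invariants} gives the tests for the unrooted tree and for the direction of the root. Section \ref{sec:ident} treats the small trees and concludes with the identifiability result, Theorem \ref{thm:main}. The 6-taxon inequality, which is not needed for the theorem as stated in \cite{ADR17}, is proved in Appendix \ref{app:six}.

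\section{Notation}\label{sec:notation}

Let $\cX$ be a set of $n\ge5$ taxa. A \emph{species tree} $\sigma=(\psi,\lambda)$ is a rooted binary tree $\psi$ with leaf set $\cX$, together with lengths $\lambda_i\in(0,\infty)$ for its internal edges. (The identifiability results of \cite{ADR17} also concern binary trees; a polytomy corresponds to the non-generic length $0$.) A statement holds for \emph{generic} $\lambda$ if it fails only on a set of measure zero.

Each edge of $\psi$ is a population, and one more population, of infinite duration, lies above the root. One lineage starts at each leaf and moves upward, and any two lineages in the same population coalesce at rate $1$. Suppressing the root of the resulting tree gives the unrooted topological \emph{gene tree} $T$. We label its leaves by $\cX$, and measure distances on it by counting edges. A \emph{cherry} is a pair of leaves with a common neighbor.

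We write $Sp(\mathcal S)$ for the event that some edge of $T$ separates $\mathcal S$ from $\cX\smallsetminus\mathcal S$. The numbers $\PP(Sp(\mathcal S))$ are the \emph{split probabilities}. For disjoint nonempty $\mathcal P,\mathcal Q\subset\cX$, let $N(\mathcal P|\mathcal Q)$ be the number of edges of $T$ separating $\mathcal P$ from $\mathcal Q$. Distinct edges give distinct splits, so
\begin{equation}\label{eq:linear}
\EE N(\mathcal P|\mathcal Q)=\sum_{\mathcal P\subseteq\mathcal S\subseteq\cX\smallsetminus\mathcal Q}\PP(Sp(\mathcal S))
\end{equation}
is a linear form in the split probabilities. Small sets are written without braces, as in $N(ab|cd)$.

Deleting an internal node $v$ of $\psi$ other than the root partitions $\cX$ into three sets, the \emph{sides} of $v$. They depend only on the unrooted topology. The \emph{upper side} is the one whose taxa do not descend from $v$. The non-trivial clades of $\psi$ are the complements of the upper sides, so the upper sides determine $\psi$.

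\section{Basic observations}\label{sec:basic}

The populations may be run one at a time, in any order in which each follows those below it. We will often stop the process at a moment determined by its past, and condition on that past. Each lineage then carries a rooted subtree of $T$, whose root we call the \emph{head} of the lineage.

\begin{lemma}[Exchangeability]\label{lem:exch}
Given the past, the distribution of the rest of the process is invariant under permutations of the lineages in one population. In particular, permuting the subtrees they carry preserves the conditional distribution of $T$.
\end{lemma}

\begin{proof}
These lineages pass through the same populations from then on, and coalescence rates do not depend on what a lineage carries.
\end{proof}

As a device, we also allow an edge to have infinite length, so that all lineages entering it coalesce there.

\begin{lemma}\label{lem:generic}
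Fix $\psi$. A linear form in the split probabilities that is nonzero for one choice of lengths in $(0,\infty]$ is nonzero for generic $\lambda$.
\end{lemma}

\begin{proof}
The number of lineages in a population is a pure death chain with the distinct integer rates $\binom k2$, and the pairs that coalesce are chosen uniformly. Hence the form is a polynomial in the variables $\exp(-\lambda_i)$, where the value $0$ corresponds to infinite length. A nonzero polynomial vanishes only on a set of measure zero.
\end{proof}

\section{Linear invariants and inequalities}\label{sec:invariants}

\subsection{Inequalities for the unrooted species tree}

The first test is a form of the four-point inequality for expected internode distances \cite{Kre11,ADR16}; compare \cite[Theorem 4.1]{ADR17}. We include a direct proof.

\begin{prop}\label{prop:quartet}
If $\psi$ displays the quartet $ab|cd$, then
$$\EE N(ab|cd)>\EE N(ac|bd).$$
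\end{prop}

\begin{proof}
Stop the process at the lowest node $v$ ancestral to at least three of the four taxa. Among these taxa, only the pairs $ab$ and $cd$ can have coalesced below $v$, and with positive probability one of them has. In that case $N(ab|cd)\ge1$ and $N(ac|bd)=0$. Otherwise the four taxa are on distinct lineages. One of the pairs $bc$ and $ad$ descends from $v$, and exchanging its two lineages interchanges the two counts, so their conditional expectations agree.
\end{proof}

\subsection{An invariant and an inequality for the root}

The subtree of $T$ spanned by three taxa $c,d,e$ is a \emph{tripod}: three paths, its \emph{legs}, meeting at a \emph{center} $m$. Any other taxon $x$ \emph{attaches} to the tripod at the node nearest to $x$. Let $h(x)$ be the distance from $m$ to that node. Then
$$h(x)=N(xc|de)+N(xd|ce)+N(xe|cd),$$
so $\EE h(x)$ is a linear form in the split probabilities, by equation \eqref{eq:linear}.

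\begin{thm}\label{thm:delta}
Let $\cA,\cB,\cC$ be the sides of a node $v$. Choose $a\in\cA$, $b\in\cB$ and distinct $c,d,e\in\cC$, and set
$$\Delta=\EE h(a)-\EE h(b).$$
\begin{enumerate}
\item If $\cC$ is the upper side, then $\Delta=0$.
\item If $\cB$ is the upper side, and either $|\cB|\le2$ or the edge above $v$ is given infinite length, then $\Delta>0$.
\item If $\cB$ is the upper side, then $\Delta\ne0$ for generic $\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
Call a lineage \emph{marked} if it carries any of $a,b,c,d,e$, and call a coalescence of two marked lineages a \emph{merger}.

For (1), stop at $v$. The taxa $a$ and $b$ are on distinct lineages, which carry none of $c,d,e$. Exchanging these lineages interchanges $h(a)$ and $h(b)$, so $\Delta=0$. Claim (3) follows from (2) and Lemma \ref{lem:generic}.

For (2), note that $w=\MRCA(a,b)$ lies strictly above $v$ in $\psi$. Run the process up to $v$. If there has been no merger, continue until the first merger occurs or $w$ is reached. Condition on the past. There are three cases. We show that $h(a)-h(b)$ has conditional mean zero in the first two, and positive conditional mean in the third.

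\smallskip
\emph{Case 1: $w$ is reached with no merger.} Exchange the lineages of $a$ and $b$, as in (1).

\smallskip
\emph{Case 2: Two or all of $c,d,e$ have merged.} The lineages of $c,d,e$ carry neither $a$ nor $b$. If there is only one such lineage, then $h(a)=h(b)$. If there are two, then $m$ lies in the subtree carried by one of them, and $a$ and $b$ attach to the path between their heads. Thus $h(a)-h(b)$ is the signed distance along this path between the two points of attachment. Exchanging the two lineages reverses its sign.

\smallskip
\emph{Case 3: The first merger has just joined $a$ to one of $c,d,e$.} This case has positive probability, since the edges below $v$ are finite and the edge above it has positive length. For the rest of the proof, $\EE$ is conditional on the past up to this merger.

The taxa $c,d,e$ are on three lineages in one population. Their heads span a tripod $Y$ with center $m$. Let $s$ be its number of edges. Since $h(a)$ is the length of one leg of $Y$, and the three lineages are exchangeable, $\EE h(a)=\EE s/3$. It therefore suffices to prove
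\begin{equation}\label{eq:goal}
\EE\,[\,s-3h(b)\,]>0.
\end{equation}

Continue to the second merger. Let $H$ count the coalescences between the two mergers that join one of our three lineages to an unmarked lineage. Each of these moves a head one edge closer to $m$. Let $U$ be the number of unmarked lineages in the population at the second merger if that merger does not involve $b$, and let $U=0$ if it does. Then
\begin{equation}\label{eq:HU}
\EE H=\EE U.
\end{equation}
To see this, consider any coalescence in the population of our three lineages, after the first merger and up to and including the second. If $u$ unmarked lineages are present just before it, then $3u$ of the equally likely pairs add $1$ to $H$, three pairs set $U=u$, and the others contribute to neither. So each step contributes equally to the two expectations.

Now condition further on the past up to the second merger.

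Suppose this merger involves $b$. The three heads then span a tripod with $s-H-1$ edges, and $h(b)$ is the length of one of its legs. By exchangeability, $s-3h(b)$ has conditional mean $H+1$.

Suppose it does not involve $b$. It then creates the node $m$, and what remains of $Y$ is a path of $R=s-H-2$ edges from $m$ to the head of the third lineage. The taxon $b$ attaches to this path. The two ends are exchangeable, so $h(b)$ has the same conditional mean as $R/2$, and $s-3h(b)$ has the same conditional mean as $H+2-R/2$. Each of the $R-1$ subtrees of $T$ hanging from the interior of the path contains either one of the $U$ unmarked lineages or a taxon of $\cB$. At most two of these subtrees meet $\cB$. This is clear if $|\cB|\le2$. If the edge above $v$ is infinite, then $Sp(\cB)$ is certain, and only one subtree meets $\cB$. Hence $R\le U+3$.

In both situations the conditional mean of $s-3h(b)$ is at least $H+(1-U)/2$. By equation \eqref{eq:HU},
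$$\EE\,[\,s-3h(b)\,]\ \ge\ \EE H+\frac{1-\EE U}2\ =\ \frac{1+\EE H}2\ >\ 0,$$
which is inequality \eqref{eq:goal}.
\end{proof}

\begin{ex}
On the caterpillar $((((c,d){:}x,e){:}y,a){:}z,b)$, Case 3 has probability $\frac12\exp(-x-3y)(1-\exp(-6z))$. No lineage is unmarked, so $H=0$, and $R=2$ whenever it is defined. Thus $s-3h(b)$ has conditional mean $1$, and
$$\Delta=\tfrac16\exp(-x-3y)\,(1-\exp(-6z)).$$
This agrees with the split probabilities tabulated in \cite[Appendix A]{ADR17}.
\end{ex}

\section{Identifiability of the rooted species tree}\label{sec:ident}

Theorem \ref{thm:delta} applies at every node that has a side with at least three taxa. Since $n\ge5$, it omits only nodes with sides of sizes $2,2,1$ or $2,2,2$. For the first of these we use the form of \cite[Proposition 5.6]{ADR17}, with a shorter proof. In the notation for a tree, a two-element set stands for the 2-clade on that set.

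\begin{prop}\label{prop:five}
Let $\cA=\{a_1,a_2\}$, $\cB=\{b_1,b_2\}$ and $\cX=\cA\sqcup\cB\sqcup\{c\}$. The form
\begin{multline*}
\Gamma=\PP(Sp(a_1a_2))+\PP(Sp(a_1c))+\PP(Sp(a_2c))\\
-\PP(Sp(b_1b_2))-\PP(Sp(b_1c))-\PP(Sp(b_2c))
\end{multline*}
is zero on $((\cA,\cB),c)$, positive on $((\cA,c),\cB)$, and negative on $((\cB,c),\cA)$.
\end{prop}

\begin{proof}
A 5-taxon gene tree consists of two cherries and a middle leaf. Its net contribution to $\Gamma$ is zero if $\cA$ or $\cB$ is a cherry, or if $c$ is the middle leaf. The other eight trees form four pairs
$$t=(ca_i,\ b_j,\ a_{3-i}b_{3-j}),\qquad t'=(cb_j,\ a_i,\ a_{3-i}b_{3-j}),$$
and $\Gamma$ is the sum of the four differences $\PP(T=t)-\PP(T=t')$.

If no coalescence occurs below $\MRCA(\cA\cup\cB)$, exchanging $a_i$ and $b_j$ shows that $t$ and $t'$ are equally likely. Otherwise the first such coalescence creates a cherry of $T$. On $((\cA,\cB),c)$ this cherry is $\cA$ or $\cB$, which excludes both $t$ and $t'$, so $\Gamma=0$. On $((\cA,c),\cB)$ it lies in $\cA\cup\{c\}$ or in $\cB$. This excludes $t'$ but leaves $t$ with positive probability, so $\Gamma>0$. The last claim follows by symmetry.
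\end{proof}

The other omitted node gives the case left open in \cite{ADR17}. The next proposition is proved in Appendix \ref{app:six}, and is used only for that case.

\begin{prop}\label{prop:six}
Let $\cX=\cA\sqcup\cB\sqcup\cC$ with $|\cA|=|\cB|=|\cC|=2$. There is a linear form in the split probabilities that, for all edge lengths, is positive on $((\cA,\cC),\cB)$ and negative on $((\cB,\cC),\cA)$.
\end{prop}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every species tree $(\psi,\lambda)$ on $n\ge5$ taxa with generic $\lambda$, the rooted topology $\psi$ is determined by finitely many tests of linear equalities and inequalities in the split probabilities. For $n=5$ and $n=6$ this holds for all $\lambda$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:quartet}, the quartet that $\psi$ displays on any four taxa is the one with the largest value of $\EE N$. An unrooted binary tree is determined by its quartets \cite{SS03}, so we know the sides of every node $v$. It remains to find the upper sides. Call a side \emph{large} if it has at least three taxa, and note that interchanging $\cA$ and $\cB$ in Theorem \ref{thm:delta} negates $\Delta$.

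Suppose $v$ has at least two large sides. By parts (1) and (3) of that theorem, for generic $\lambda$ a large side $\cC$ is the upper side exactly when its form $\Delta$ vanishes. Testing two sides decides among all three. This is the only use of genericity. It excludes finitely many sets of measure zero, and arises only if $n\ge7$.

Suppose $v$ has exactly one large side $\cC$. By parts (1) and (2), $\Delta$ is negative, positive or zero according as the upper side is $\cA$, $\cB$ or $\cC$.

Suppose $v$ has no large side. Then its sides have sizes $2,2,1$ or $2,2,2$. Every other node has sides of sizes $1,1,n-2$, so its upper side is already known. If one of these upper sides is a single taxon, the root lies on the edge to that taxon and $\psi$ is determined. If not, all three sides of $v$ are clades, which leaves three candidates for $\psi$. For $n=5$, Proposition \ref{prop:five} distinguishes them. For $n=6$, Proposition \ref{prop:six} gives a test between each two candidates, and $\psi$ is the unique candidate favored in both of its tests.
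\end{proof}

The argument does not decide whether genericity can be dropped when $n\ge7$.

\appendix

\section{The 6-taxon trees with three 2-clades}\label{app:six}

\begin{proof}[Proof of Proposition \ref{prop:six}]
The \emph{type} of a split or tree is obtained by replacing each taxon by $a$, $b$ or $c$ according as it lies in $\cA$, $\cB$ or $\cC$. Give splits the following weights, and give all other splits weight $0$.
$$
\begin{array}{|c|c|c|c|c|c|c|}
\hline
\text{type}&aa|bbcc&bb|aacc&ac|abbc&bc|aabc&abb|acc&aab|bcc\\
\hline
\text{weight}&2&-2&1&-1&2&-2\\
\hline
\end{array}
$$
The \emph{score} of a gene tree is the total weight of its splits. Our linear form is the expected score. Interchanging $\cA$ and $\cB$ negates it, so we need only show that it is positive on $((\cA,\cC),\cB)$.

Let $F$ be the event that some coalescence occurs below the root. Outside $F$ all six taxa are exchangeable, so the score has conditional mean zero. On $F$, the gene tree has a cherry of type $aa$, $bb$, $cc$ or $ac$.

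A tree with three cherries has cherries of types $\{aa,bb,cc\}$, $\{aa,bc,bc\}$, $\{bb,ac,ac\}$, $\{cc,ab,ab\}$ or $\{ab,ac,bc\}$, and so scores $0$. Any other tree has the form $(pq,x,y,rs)$, with non-trivial splits $Sp(pq)$, $Sp(pqx)$ and $Sp(rs)$. The following table covers those that can occur on $F$.
$$
\begin{array}{|c|c|c|}
\hline
\text{type of }(pq,x,y,rs)&\text{score}&\text{score with $x,y$ interchanged}\\
\hline
(bb,c,a,ac)&-1&1\\
(aa,b,c,bc)&-1&1\\
(cc,b,a,ab)&-2&2\\
\hline
(aa,c,c,bb)&0&0\\
(aa,b,b,cc)&0&0\\
(bb,a,a,cc)&0&0\\
(ac,a,b,bc)&0&0\\
(ac,b,c,ab)&1&3\\
(ac,b,b,ac)&2&2\\
\hline
\end{array}
$$

Let $t$ have one of the three types with negative score, and let $t'$ be obtained by interchanging its middle leaves $x$ and $y$. We claim that $T=t$ forces $x$ and $y$ to reach $\MRCA(x,y)$ without taking part in any coalescence. For the first type, this holds because neither $\cA$ nor $\cC$ is a cherry of $t$. For the other two, $\MRCA(x,y)$ is the root. A coalescence of $x$ or $y$ below the root would create a block of a split that has at least two elements, contains $x$ or $y$, and lies within $\cA\cup\cC$ or within $\cB$. The tree $t$ has no such block.

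Exchanging $x$ and $y$ at $\MRCA(x,y)$ does not affect whether $F$ occurs, so Lemma \ref{lem:exch} gives
$$\PP(T=t,\ F)\le\PP(T=t',\ F).$$
The first three rows therefore contribute a non-negative amount to the expected score. The other rows have no negative scores, and the trees of the last row occur on $F$ with positive probability. Hence the expected score is positive.
\end{proof}

\end{document}
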